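# Limits of localization for the analytic solution of the exact Daum–Huang flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar measurement, the exact Daum–Huang flow can be solved analytically between two linearizations, which leaves the step sizes and the linearization points to be chosen. We bound what this choice can achieve. The prior and the noise are Gaussian, the measurement function is convex, and the measured value exceeds its value at the prior mean. The linearizations obey a sign condition, which holds in particular when every particle is linearized at its own position. Under these assumptions we prove a sharp bound on how closely a particle starting outside the measured level set can approach it. The bound is independent of the numbers of steps, linearization points and particles.

For the measurement $z=x^\top x+v$, with a standard normal prior in dimension $n$ and fixed noise, the mean squared normalized residual of the posterior is 1. Complete localization gives at least order $n$, and the optimum under the sign condition is $(1+o(1))\sqrt{8n/\pi}$. With a fraction $\gamma<1$ of the diffusion of the Gromov flow, the optimum has order $n^{(1-\gamma)/2}$. At $\gamma=1$, one analytic step recovers the posterior in total variation as $n\to\infty$.

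*Keywords:* Particle flow, Nonlinear filtering, Log-homotopy, Localization, Lower bound

## 1. Introduction

Particle flow filters carry out the Bayesian update by moving samples along a homotopy from the prior to the posterior [1]. The exact Daum–Huang (EDH) flow does so without error when the model is linear and Gaussian [2]. A nonlinear measurement has to be linearized. This can be done at the ensemble mean, once for each cluster of particles [3], or at every particle, which gives the localized EDH (LEDH) filter [4, 5]. The step sizes can be adapted as well [6].

Between two linearizations no numerical integration is needed. Törő and Bécsi [7] solved the flow for a scalar measurement and built an $N$-step analytic filter from the solution. Bunch and Godsill [8] had earlier used a matrix square root solution with relinearization at the particle; see also [9]. In the experiments of [7], which use $z=x^\top x+v$ in up to 100 dimensions, the LEDH filter was the most accurate. Its authors leave open how localization should be balanced against the numbers of steps and particles.

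Existing theory says little about this question. Dai and Daum [10] proved unbiasedness for a family that contains the exact flow and the stochastic Gromov flow [11], assuming a linear measurement. Bunch and Godsill observed that a relinearized flow relies on small second derivatives, and they corrected its bias with importance weights. We know of no earlier lower bound that holds over all step sizes and a general class of linearization rules.

This paper proves such a bound for convex scalar measurements, under the sign condition (4) below. The obstruction is that the exact flow preserves the standardized deviation of a particle from the mean of the linearized model. In high dimension, almost every particle can lie about $\sqrt n$ standard deviations from that mean along its own gradient. The flow then leaves it about $\sqrt n$ noise standard deviations from the measurement.

For the quadratic measurement of [7] with a standard normal prior, the best scheme obeying (4) reduces this root mean square error to order $n^{1/4}$ and no further. We find the leading constant and a scheme that attains it. We do the same for the flows that interpolate between the exact flow and the Gromov flow. Among these, only the Gromov flow keeps the error bounded under (4).

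Section 2 states the flow equations and defines the schemes. Section 3 examines a single step, and Section 4 proves the general lower bound. Section 5 applies it to the quadratic measurement and gives the matching constructions. Section 6 concludes.

## 2. The localized particle flow equations

Let the prior be $\mathcal N(m,P)$ on $\mathbb R^n$ with $P$ positive definite. The measurement is $z=h(x)+v$ with $v\sim\mathcal N(0,r)$ and $r>0$. For a linearization point $y$, put

$$
H=\nabla h(y)^\top,\quad \ell(x)=h(y)+H(x-y),\quad p=HPH^\top,\quad k=\lambda p+r. \tag{1}
$$

The exact flow is $dx/d\lambda=Ax+b$ for $\lambda\in[0,1]$, where [5, 7]

$$
A=-\frac{PH^\top H}{2k},\qquad
b=(I+2\lambda A)\Big((I+\lambda A)PH^\top\frac{z-h(y)+Hy}{r}+Am\Big). \tag{2}
$$

The vector $PH^\top$ is multiplied by $(k+r)/(2k)$ under $I+\lambda A$, and by $r/k$ under $I+2\lambda A$. Hence (2) is the case $\gamma=0$ of

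$$
dx=\frac{PH^\top}{2k}\Big[(1+\gamma)\big(z-\ell(x)\big)+(1-\gamma)\frac rk\big(z-\ell(m)\big)\Big]d\lambda+\frac{\sqrt{\gamma r}}{k}PH^\top dW, \tag{3}
$$

where $W$ is a scalar Wiener process and $0\le\gamma\le1$. The case $\gamma=1$ is the Gromov flow. In general, (3) is the member of the family in [10] whose diffusion matrix is $\gamma$ times that of the Gromov flow.

### 2.1. State estimation with localized steps

A *scheme* moves a particle $x_0$ through a grid $0=\lambda_0\le\dots\le\lambda_N=1$. In step $j$ it chooses a point $y_j$ and solves (3) exactly on $[\lambda_{j-1},\lambda_j]$, obtaining $x_j$. Both $\lambda_j$ and $y_j$ may depend on the measurement, the particle, the other particles, and anything else known before the noise of that step is drawn. The parameters $m$ and $P$ keep their predicted values. A step with $H=0$ does not move the particle, and we call it *waiting*. *Complete localization* means $y_j=x_{j-1}$.

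From now on $h$ is convex and differentiable. Distances are measured with the inner product $\langle x,x'\rangle=x^\top P^{-1}x'$ and its norm $\|\cdot\|$. Let $C=\{x:h(x)\le z\}$. If $C$ is nonempty, let $\pi(x)$ be the point of $C$ nearest to $x$, and let $d(x)=\|x-\pi(x)\|$.

A scheme obeys the *sign condition* if, whenever $C$ is nonempty, the starting point $x$ of each step satisfies

$$
\ell(x)\ge\ell(\pi(x)). \tag{4}
$$

Since $h(x)\ge h(\pi(x))$, this only asks the linearization not to reverse that order. The condition is automatic when $x\in C$ or $H=0$. It also holds whenever $\ell(x)\ge z$, because $\ell\le h$ by convexity. In particular, complete localization obeys it.

Accuracy will be measured by the normalized residual and its mean square,

$$
\zeta=\frac{h(x_N)-z}{\sqrt r},\qquad \chi^2=\mathbb E\,\zeta^2. \tag{5}
$$

Here $z$ is generated by the model and $x_0$ is an independent sample from the prior. If $x_N$ has the posterior distribution given $z$, then $\zeta$ is standard normal and $\chi^2=1$.

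## 3. General properties of an analytic step

For $p>0$ we use the abbreviations

$$
u=\frac{PH^\top}{\sqrt p},\quad \delta(x)=\frac{\ell(x)-z}{\sqrt p},\quad c=-\delta(m),\quad \tau=\frac rp,\quad \rho_\tau(\lambda)=\sqrt{\frac{\tau}{\lambda+\tau}}. \tag{6}
$$

Then $\|u\|=1$ and $\delta(x')-\delta(x)=\langle u,x'-x\rangle$. The particle moves along $u$, and (3) becomes

$$
d\delta=-F(\lambda,\tau,\delta,c)\,d\lambda+\frac{\sqrt{\gamma\tau}}{\lambda+\tau}\,dW,\qquad
F=\frac{(1+\gamma)\delta-(1-\gamma)c\,\rho_\tau(\lambda)^2}{2(\lambda+\tau)}. \tag{7}
$$

The drift of $\delta+c\rho_\tau^2$ is that same quantity multiplied by $-(1+\gamma)/(2(\lambda+\tau))$. A step from $\lambda$ to $\lambda'$ therefore gives

$$
x'=x+\big[-(1-a)\delta(x)+\beta c+s\xi\big]u,\qquad \xi\sim\mathcal N(0,1). \tag{8}
$$

With $\rho'=\rho_\tau(\lambda')$ and $\theta=\rho'/\rho_\tau(\lambda)\in(0,1]$, the coefficients are

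$$
a=\theta^{1+\gamma},\qquad \beta=\rho'^2(\theta^{\gamma-1}-1),\qquad s^2=\rho'^2(1-\theta^{2\gamma}). \tag{9}
$$

For $\gamma=0$ this is the analytic step of [7], with the inhomogeneous terms collected.

Let $\gamma<1$. We have $1-\theta^{2\gamma}\le2\gamma\log(1/\theta)$ and $\theta^{\gamma-1}-1\ge(1-\gamma)\log(1/\theta)$. Together with $a\ge\theta^2$, these give

$$
s^2\le\frac{2\gamma}{1-\gamma}\,\beta,\qquad 1-a\le\frac pr\,(\lambda'-\lambda). \tag{10}
$$

Since $\ell\le h$, the *gap* $g=-\sup_C\delta$ between $C$ and the hyperplane $\{\ell=z\}$ is nonnegative, and

$$
\delta(x)\le\delta(\pi(x))+d(x)\le d(x)-g.
$$

Suppose that $C$ contains the ball of radius $D$ about $m$. Then $\delta(m+Du)\le0$, so $c\ge D$.

The function $d$ is convex. A subgradient at $x$ is $\nu=(x-\pi(x))/d(x)$ if $x\notin C$, and $\nu=0$ otherwise. Under the sign condition, $\omega=\langle\nu,u\rangle$ lies in $[0,1]$. The subgradient inequality and (8) now yield

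$$
d(x')\ge d(x)-\omega(1-a)\big(d(x)-g\big)+\omega(\beta D+s\xi). \tag{11}
$$

## 4. Lower bound for the convex measurement case

In this section $z$ and $x_0$ are fixed.

**Theorem 1.** *Let $h$ be convex and differentiable, and let $0\le\gamma<1$. Suppose that the positive numbers $D,t,G$ have the following properties:*

- *$C$ contains the ball of radius $D$ about $m$;*
- *$d(x_0)\ge t$;*
- *$p\le G^2$ for every linearization with gap $g<t$.*

*Put $\rho_1=\sqrt{r/(G^2+r)}$ and*

$$
V(D)=\min_{\rho_1\le\rho\le1}\,(t+D\rho^2)\Big(\frac{\rho_1}{\rho}\Big)^{1+\gamma}-D\rho_1^2. \tag{12}
$$

*The following statements hold for every scheme that obeys the sign condition.*

*(a) If $\gamma=0$, then*

$$
d(x_N)\ge V(D)\ge2\rho_1\sqrt{tD}-D\rho_1^2.
$$

*For all $D,t,G,r$, the first inequality is an equality for a suitable measurement and a two-step scheme.*

*(b) If $\gamma=0$ and any of the steps are replaced by the Euler steps $x'=x+(\lambda'-\lambda)(A(\lambda')x+b(\lambda'))$ used in [5], then $d(x_N)\ge V(D/2)$.*

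*(c) Let $\gamma>0$ and $0<\varepsilon<1$. Put $\alpha=(1-\gamma)\varepsilon D/\gamma$ and $\Lambda=\sup_{y:\,p>0}(p/r)e^{-\alpha(g-t)_+}$. For every $\eta>0$,*

$$
\Pr\big\{d(x_N)\le V((1-\varepsilon)D)-\eta\big\}\le(1+\Lambda)e^{-\alpha\eta}.
$$

The proof constructs a barrier that moves toward $C$ at least as fast as any step can move the particle. The noise is then handled by a standard exponential moment argument.

### 4.1. The barrier

Fix $0<D'\le D$. Put $\tau_0=r/G^2$ and $\varrho=\rho_{\tau_0}(\lambda)$, and define

$$
B(\lambda)=\min_{\varrho\le\rho\le1}\,(t+D'\rho^2)\Big(\frac\varrho\rho\Big)^{1+\gamma}-D'\varrho^2.
$$

Thus $B(0)=t$ and $B(1)=V(D')$. The function $\rho^{-1-\gamma}(t+D'\rho^2)$ decreases up to $\rho_*$ and increases after it, where

$$
\rho_*^2=\frac{(1+\gamma)t}{(1-\gamma)D'}. \tag{13}
$$

While $\varrho\ge\rho_*$, we have $B=t$ and $F(\lambda,\tau_0,B,D')\le0$. Once $\varrho<\rho_*$, the minimizer is the constant $\hat\rho=\min(\rho_*,1)$, so $dB/d\lambda=-F(\lambda,\tau_0,B,D')$. In this second phase $F\ge0$, because

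$$
2(\lambda+\tau_0)F=(1+\gamma)(t+D'\hat\rho^2)(\varrho/\hat\rho)^{1+\gamma}-2D'\varrho^2
\ge2D'\hat\rho^2(\varrho/\hat\rho)^2-2D'\varrho^2=0.
$$

In both phases, then, $dB/d\lambda=-F_+(\lambda,\tau_0,B,D')$, where $F_+=\max(F,0)$. In particular $B$ is nonincreasing.

By (7), $F_+$ is nonincreasing in $\tau$. Hence $dB/d\lambda\le-F(\lambda,\tau,B,D')$ for every $\tau\ge\tau_0$. Integrating this linear inequality over a step with $p\le G^2$ gives

$$
B(\lambda')\le aB(\lambda)+\beta D'. \tag{14}
$$

We claim that every step with $p>0$ satisfies

$$
B(\lambda')\le B(\lambda)-\omega(1-a)\big(B(\lambda)-\min(g,t)\big)+\omega\beta D'. \tag{15}
$$

The right side is affine in $\omega$, so only the endpoints need checking. At $\omega=0$ the claim is the monotonicity of $B$. At $\omega=1$ it follows from (14) if $g<t$, and from $B(\lambda')\le B(\lambda)\le t$ if $g\ge t$.

Put $Z_j=d(x_j)-B(\lambda_j)$ and $\sigma=1-\omega(1-a)\in[0,1]$. Subtracting (15) from (11), we obtain

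$$
Z_j\ge\sigma Z_{j-1}+(1-\sigma)(g-t)_++\omega\big(\beta(D-D')+s\xi\big). \tag{16}
$$

Moreover $Z_0\ge0$, and a waiting step does not decrease $Z$.

### 4.2. The deterministic flow

For $\gamma=0$ we have $s=0$. With $D'=D$, induction in (16) gives $Z_N\ge0$, which is the first inequality in (a). The second follows from $t/\rho+D\rho\ge2\sqrt{tD}$.

To attain equality, take $h(x)=\varphi(\|x-m\|)$, where $\varphi(q)=Gq^2/(2D)$ for $q\le D$ and $\varphi(q)=G(q-D/2)$ for $q\ge D$. Let $z=GD/2$ and $\|x_0-m\|=D+t$. The hypotheses of the theorem hold.

First linearize at $m$, so that the particle waits, until $\varrho$ equals the minimizer in (12). Then linearize at $x_0$. The second step has $p=G^2$, $\delta=t$ and $c=D$, so it ends at distance $at+\beta D=V(D)$ from $C$. This proves (a).

### 4.3. Euler integration

By (7), an Euler step has the form (8) with

$$
a=\tfrac12(1+\theta^2),\qquad \beta=(1-a)\rho'^2,\qquad s=0.
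$$

Inequality (11) therefore remains valid. Take $D'=D/2$ and suppose that $p\le G^2$. Since $\theta\le a\le1$, there is a $\lambda''\in[\lambda,\lambda']$ with $\rho'/\rho_\tau(\lambda'')=a$. Applying (14) to the analytic step on $[\lambda'',\lambda']$, and using $a\ge1/2$, gives

$$
B(\lambda')\le aB(\lambda'')+\rho'^2\,\frac{1-a}{a}\,\frac D2\le aB(\lambda)+\beta D.
$$

Thus (15) holds for Euler steps with $D$ in its last term. Both kinds of step preserve $Z\ge0$, which proves (b).

### 4.4. The stochastic flow

Take $D'=(1-\varepsilon)D$, and condition on everything known before the noise of step $j$ is drawn. By (10), $\alpha s^2/2\le\varepsilon\beta D$, so

$$
\mathbb E\,e^{-\alpha\omega(\varepsilon\beta D+s\xi)}=e^{-\alpha\omega\varepsilon\beta D+\alpha^2\omega^2s^2/2}\le1.
$$

Now (16), the convexity of the exponential and the second inequality in (10) give

$$
\mathbb E\,e^{-\alpha Z_j}\le\sigma e^{-\alpha Z_{j-1}}+(1-\sigma)e^{-\alpha(g-t)_+}
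\le e^{-\alpha Z_{j-1}}+\Lambda(\lambda_j-\lambda_{j-1}).
$$

Taking full expectations and summing over $j$ shows that $\mathbb E\,e^{-\alpha Z_N}\le1+\Lambda$. Markov's inequality gives (c). ∎

## 5. Application

We turn to the measurement of the multidimensional model in [7], $h(x)=x^\top x=|x|^2$. Unless stated otherwise, $P=I$. The parameters $r$ and $\gamma$ are fixed, and $n\to\infty$. Put

$$
S=n+|m|^2,\qquad w^2=4n+8|m|^2,\qquad e_0=|x_0|^2-z.
$$

We assume that $|m|/\sqrt S\to\mu\in[0,1)$, so $S$ and $w^2$ have order $n$. By the central limit theorem, $e_0/w$ converges in law to a standard normal variable $\xi$. Also $\mathbb Ee_0^2=w^2+r$.

Let $\Omega$ be the event that $z$, $|x_0|^2$ and $m^\top x_0$ all lie within $n^{2/3}$ of their means. Gaussian and chi-square tail bounds show that $\Pr(\Omega^c)$ decays faster than any power of $n$. By the Cauchy–Schwarz inequality, $\mathbb E[e_0^2\,1_{\Omega^c}]\to0$. The asymptotic relations below are uniform on $\Omega$.

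For $z>0$, the set $C$ is the ball of radius $\sqrt z$ about the origin. The sign condition says that $x^\top y\ge0$ whenever $|x|^2>z$. The choice $y=0$ is waiting, and for $y\ne0$,

$$
u=\frac y{|y|},\quad p=4|y|^2,\quad g=\frac{z+|y|^2}{2|y|}-\sqrt z,\quad \delta(x)=u^\top x-\sqrt z-g. \tag{17}
$$

For $\gamma<1$ define

$$
\kappa=\frac{r^\gamma}{(1+\gamma)^{1+\gamma}(1-\gamma)^{1-\gamma}},\qquad
L_n=\kappa\,(2w)^{1-\gamma}\,\mathbb E\,\xi_+^{1-\gamma}. \tag{18}
$$

The quantity $L_n$ has order $n^{(1-\gamma)/2}$. For $\gamma=0$ and $m=0$ it equals $\sqrt{8n/\pi}$.

**Theorem 2.** *In this setting the following statements hold.*

*(a) For $\gamma<1$, every scheme obeying the sign condition has*

$$
\chi^2\ge\big((1-\mu)^{1+\gamma}-o(1)\big)L_n,
$$

*where the $o(1)$ term does not depend on the scheme.*

*(b) For $\gamma<1$, there is a scheme obeying the sign condition, made of one waiting step and one analytic step, with*

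$$
\chi^2\le\big((1-\mu^2)^{1+\gamma}+o(1)\big)L_n.
$$

*(c) For $\gamma=0$, complete localization gives $\zeta\ge c_0\sqrt n$ on $\Omega$, for every grid and all large $n$. Here $c_0>0$ depends only on $\mu$ and $r$.*

*(d) For $\gamma=1$, a one-step scheme obeying the sign condition has $\chi^2\to1$. If $m=0$, the total variation distance between its output law and the posterior, averaged over $z$, tends to zero.*

Parts (a) and (b) determine the optimal order for every $\mu<1$, and the optimal constant for $\mu=0$.

### 5.1. The lower bound

On $\Omega\cap\{e_0>0\}$ we apply Theorem 1 with

$$
t=|x_0|-\sqrt z\sim\frac{e_0}{2\sqrt S},\quad
D=\sqrt z-|m|\sim(1-\mu)\sqrt S,\quad
G=2\big(|x_0|+\sqrt{e_0}\big)\sim2\sqrt S. \tag{19}
$$

This $G$ is valid because, by (17), $g<t$ is equivalent to $(|y|-|x_0|)^2<e_0$. We get $\rho_1^2\sim r/(4S)$ and $D\rho_1=O(1)$.

Extending the minimum in (12) to all $\rho>0$ gives

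$$
\frac{V(D)}{\rho_1}\ge\frac{2}{1+\gamma}D\rho_*^{1-\gamma}\rho_1^\gamma-O(1),
$$

where $\rho_*$ is given by (13) with $D'=D$. Substituting $t$ and $\rho_1$, we find

$$
\Big(\frac{2}{1+\gamma}D\rho_*^{1-\gamma}\rho_1^\gamma\Big)^2
\sim\kappa\Big(\frac D{\sqrt S}\Big)^{1+\gamma}(2e_0)^{1-\gamma}. \tag{20}
$$

The residual satisfies $\zeta_+\ge2\sqrt{z/r}\,d(x_N)$, and $2\sqrt{z/r}\sim1/\rho_1$.

For $\gamma>0$, fix $\varepsilon$. Then $\alpha$ has order $\sqrt n$. Since $g-t\ge|y|/2-|x_0|$, we have $\Lambda=O(n)$. With $\eta=2\log n/\alpha$, the probability in Theorem 1(c) is $O(1/n)$ and $\eta/\rho_1=O(\log n)$.

Consequently, for each $\gamma<1$, outside an event of probability $o(1)$,

$$
\zeta_+\ge(1-o(1))\Big[\kappa\big((1-\varepsilon)(1-\mu)\big)^{1+\gamma}(2e_0)_+^{1-\gamma}\Big]^{1/2}-O(\log n).
$$

None of the error terms depends on the scheme, and $\log n=o(w^{(1-\gamma)/2})$. Divide by $w^{(1-\gamma)/2}$ and apply Fatou's lemma for convergence in law. Letting $\varepsilon\to0$ proves (a).

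The same argument has three further consequences for $\gamma<1$ under the sign condition.

- **Total variation.** With probability at least $1/2-o(1)$ we have $\zeta>\log n$. For a posterior sample this probability tends to zero. The total variation error averaged over $z$ is therefore at least $1/2-o(1)$.
- **Euler steps.** For $\gamma=0$, Theorem 1(b) shows that half of the bound in (a) remains valid when Euler steps are allowed.
- **General covariance.** Suppose that $|m|^2=O(n)$ and that the eigenvalues of $P$ stay in a fixed compact subset of $(0,\infty)$. Take $S=\operatorname{tr}P+|m|^2$. In (19), divide $t$ and $D$ by $\|P\|_{\rm op}^{1/2}$ and multiply $G$ by it. These values are valid, since the gap is at least $\|P\|_{\rm op}^{-1/2}$ times the gap in (17). All estimates change by bounded factors, so $\chi^2$ is still at least a constant times $n^{(1-\gamma)/2}$.

### 5.2. Delayed localization

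The barrier first stays still and then follows the flow. Algorithm 1 treats each particle in the same way.

> **Algorithm 1: Delayed analytic update of one particle ($\gamma<1$)**
>
> 1. If $\Omega$ fails, return $x_0$.
> 2. Set $u=x_0/|x_0|$, $t=|x_0|-\sqrt z$, $c=\sqrt z-u^\top m$ and $\tau=r/(4z)$.
> 3. Set $\rho^2=\dfrac{(1+\gamma)t}{(1-\gamma)c}$ if $t>0$, and $\rho^2=-t/c$ otherwise.
> 4. If $\rho\le\rho_\tau(1)$, return $x_0$.
> 5. Wait until $\lambda_1=\tau(\rho^{-2}-1)$. Apply (8) on $[\lambda_1,1]$ with $y=\sqrt z\,u$.

The sign condition holds because $x_0^\top y>0$. On $\Omega$ we have $c\sim(1-\mu^2)\sqrt S$ and $t=O(n^{1/6})$. Hence $\rho<1$ for large $n$, and the algorithm is well defined.

Line 1 contributes $o(1)$ to $\chi^2$. In line 4, $|t|\le c\rho_\tau(1)^2=O(n^{-1/2})$, so $\zeta=O(1)$.

For line 5, write $\rho_1=\rho_\tau(1)$, which again satisfies $\rho_1^2\sim r/(4S)$. By (8), the output is $(\sqrt z+\delta)u$, where

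$$
\delta=\bar\delta+s\xi,\qquad \bar\delta=(t+c\rho^2)(\rho_1/\rho)^{1+\gamma}-c\rho_1^2,\qquad s\le\rho_1.
$$

Here $|\bar\delta|=O(1)$, so $\mathbb E_\xi\delta^4=O(\mathbb E_\xi\delta^2)$. Since $\zeta=(2\sqrt z\,\delta+\delta^2)/\sqrt r$, it follows that

$$
\mathbb E_\xi\,\zeta^2\le(1+o(1))\big(\bar\delta^2/\rho_1^2+1\big).
$$

If $t\le0$, the first term of $\bar\delta$ vanishes and the right side is $O(1)$. If $t>0$, the square of that term divided by $\rho_1^2$ is given by (20) with $c$ in place of $D$. The variables $(e_0/w)_+^{1-\gamma}$ are uniformly integrable, because $e_0/w$ has bounded second moment. Taking expectations proves (b).

### 5.3. Complete localization

Let $\gamma=0$ and $y_j=x_{j-1}$, and work on $\Omega$ with $D=\sqrt z-|m|$. Write $x_j=R_j\,x_0/|x_0|$. By (8) and (17), as long as $R_{j-1}>0$,

$$
R_j-\sqrt z\ge a(R_{j-1}-\sqrt z)+\beta D. \tag{21}
$$

For large $n$, induction gives $R_j\ge\sqrt z/2$ for all $j$. There are two cases.

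Suppose first that $R_j\ge2\sqrt z$ for some $j$. The rest of the trajectory is that of a scheme which starts at $x_j$ and waits until $\lambda_j$. Theorem 1(a) applies with $t=D$ and $G=8\sqrt z$, because $g<\sqrt z$ forces $|y|<4\sqrt z$. It gives

$$
d(x_N)\ge D\sqrt{r/(64z+r)}.
$$

Otherwise every step has $\bar\tau/16\le\tau\le\bar\tau$, where $\bar\tau=r/z\le1$. By (21), $R_N-\sqrt z$ is at least $q(1)$, where

$$
\frac{dq}{d\lambda}=-\frac{q}{2(\lambda+\tau)}+\frac{D\tau}{2(\lambda+\tau)^2},\qquad q(0)=R_0-\sqrt z,
$$

and $\tau$ is piecewise constant. The transition factor of this equation from 0 to 1 is at most $\sqrt{\bar\tau}$. From any $\lambda$ to 1 it is at least $\sqrt{\bar\tau/32}$. The forcing term is positive, and its integral over $[0,\bar\tau]$ is at least $D/128$. Hence

$$
d(x_N)\ge\sqrt{\bar\tau}\,\Big(\frac{D}{128\sqrt{32}}-|R_0-\sqrt z|\Big).
$$

Now $D$ has order $\sqrt n$, while $|R_0-\sqrt z|=O(n^{1/6})$. In both cases $d(x_N)$ is therefore bounded below by a positive constant. The inequality $\zeta\ge2\sqrt{z/r}\,d(x_N)$ proves (c).

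Table 1 evaluates (8) and (12) for one particle, at a dimension and noise level used in [7]. A single completely localized step increases the residual of this particle.

**Table 1.** Normalized residual for $n=100$, $r=5$, $m=0$, $P=I$, $\gamma=0$, $z=100$ and $|x_0|^2=120$.

| Update | $\zeta$ |
|---|---|
| None | 8.94 |
| One completely localized analytic step | 9.89 |
| Algorithm 1 | 5.18 |
| Any scheme obeying the sign condition | at least 3.59 |

### 5.4. The Gromov flow

For $\gamma=1$ the prior mean disappears from (3), and $\beta=0$. Let the particle wait if $\Omega$ fails. On $\Omega$, take one step over $[0,1]$ with $y=\sqrt z\,x_0/|x_0|$. In the notation of Section 5.2,

$$
\delta=\rho_1^2t+\rho_1\sqrt{1-\rho_1^2}\;\xi,\qquad\text{so}\qquad
\zeta=o(1)+(1+o(1))\,\xi+o(1)\,\xi^2.
$$

The coefficients do not depend on $\xi$ and converge uniformly on $\Omega$. Thus $\chi^2\to1$, and the conditional law of $\zeta$ converges to $\mathcal N(0,1)$ in total variation.

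Let $m=0$. Given $z$, the output law and the posterior are both rotation invariant, so their total variation distance equals that between their laws of $\zeta$. Under the posterior, $\zeta$ has density proportional to

$$
\frac{f_n(z+\sqrt r\,\zeta)}{f_n(z)}\,e^{-\zeta^2/2},
$$

where $f_n$ is the chi-square density with $n$ degrees of freedom. Fix $M$ and let $|z-n|\le M\sqrt n$. The ratio is bounded by a constant depending on $M$, and it tends to 1 for each $\zeta$, uniformly in such $z$. By dominated convergence, this law also tends to $\mathcal N(0,1)$ in total variation. Letting $M\to\infty$ proves (d) and completes the proof of Theorem 2. ∎

### 5.5. Schemes without the sign condition

Some restriction on the linearization points is necessary. Let $m=0$ and $\gamma=0$, and take one step with $y=\pm q\,x_0/|x_0|$, where $q>0$. By (8), the displacement along $y/|y|$ is

$$
\frac{2q(z+q^2)}{4q^2+r}\mp\Big(1-\sqrt{\frac r{4q^2+r}}\Big)|x_0|.
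$$

This is continuous in $q$, tends to 0 as $q\to0$, and tends to infinity as $q\to\infty$. Every point on the line through the origin and $x_0$ is therefore reachable. A rule that already knows the radial transport to the posterior can encode it in $y$.

Such a rule is not available when a small set of linearization points is shared between the particles.

**Theorem 3.** *Let $h(x)=|x|^2$, $m=0$, $P=I$ and $0\le\gamma\le1$, with $r$ fixed. Suppose that each $y_j$ is selected by an arbitrary rule from a list of at most $K$ points, and that the $N$ lists are jointly independent of $x_0$ given $z$. If $N\log(2K)=o(\sqrt n)$, then*

$$
\chi^2\ge(2-o(1))\,n/r,
$$

*whether or not the sign condition holds.*

*Proof.* The displacement $x_N-x_0$ lies in the span of $y_1,\dots,y_N$. This is one of at most $K^N$ subspaces, each of dimension at most $N$. Let $T$ be the maximum of $|\Pi x_0|^2$ over the orthogonal projections $\Pi$ onto these subspaces. The component of $x_0$ orthogonal to the selected subspace does not change, so

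$$
|x_N|^2-z\ge e_0-T.
$$

Given the lists, each projection satisfies $\mathbb E\exp(|\Pi x_0|^2/4)\le2^{N/2}$. Jensen's inequality gives

$$
\mathbb ET\le4\log\big(K^N2^{N/2}\big)=o(\sqrt n).
$$

Hence $(e_0-T)/(2\sqrt n)$ converges in law to $\xi$. Fatou's lemma and $\mathbb E\xi_+^2=1/2$ give the claim. ∎

For comparison, leaving the particle where it is gives $\chi^2=4n/r+1$.

## 6. Conclusion

The analytic solution removes the integration error of the exact flow. For convex measurements, the term containing the prior mean causes a second error, which Theorem 1 bounds from below for all step sizes and all linearization points obeying the sign condition.

For the quadratic measurement with a standard normal prior, the smallest attainable $\chi^2$ under that condition is asymptotic to $\sqrt{8n/\pi}$. One delayed analytic step attains it, so further steps bring no gain at leading order. Within the family (3), and under the same condition, bounded residuals require the full diffusion of the Gromov flow.

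The bounds concern the distribution of unweighted particles after one update, with $m$ and $P$ held fixed. They do not bound the error of the ensemble mean, which is the quantity reported in [7], or the error after importance weighting. The optimal constant for $\mu>0$ is determined here only up to the factor $(1+\mu)^{1+\gamma}$. Nonconvex and vector measurements are not covered.

## References

[1] F. Daum, J. Huang, Nonlinear filters with log-homotopy, Proc. SPIE 6699, 2007.

[2] F. Daum, J. Huang, A. Noushin, Exact particle flow for nonlinear filters, Proc. SPIE 7697, 2010.

[3] Y. Li, M. Coates, Fast particle flow particle filters via clustering, Int. Conf. on Information Fusion, 2016.

[4] T. Ding, M. Coates, Implementation of the Daum–Huang exact-flow particle filter, IEEE Statistical Signal Processing Workshop, 2012.

[5] Y. Li, M. Coates, Particle filtering with invertible particle flow, IEEE Trans. Signal Process. 65 (2017). arXiv:1607.08799.

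[6] S. Mori, F. Daum, J. Douglas, Adaptive step size approach to homotopy-based particle filtering Bayesian update, Int. Conf. on Information Fusion, 2016.

[7] O. Törő, T. Bécsi, Analytic solution of the exact Daum–Huang flow equation for particle filters, Information Fusion 92 (2023). arXiv:2209.00089.

[8] P. Bunch, S. Godsill, Approximations of the optimal importance density using Gaussian particle flow importance sampling, J. Amer. Statist. Assoc. 111 (2016). arXiv:1406.3183.

[9] D. F. Crouse, Particle flow solutions avoiding stiff integration, Report NRL/5340/FR--2021/1, U.S. Naval Research Laboratory, 2021.

[10] L. Dai, F. Daum, A new parameterized family of stochastic particle flow filters, 2021. arXiv:2103.09676.

[11] F. Daum, J. Huang, A. Noushin, Gromov's method for Bayesian stochastic particle flow: a simple exact formula for Q, IEEE Int. Conf. on Multisensor Fusion and Integration for Intelligent Systems, 2016.
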